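# Center-Based Classifiers for High-Dimensional Data With Fixed Sample Sizes

Claude

*Autonomous unpublished manuscript*

The centroid classifier can be consistent when the dimension diverges and the training sample sizes stay fixed. Theory for the componentwise median classifier, by contrast, requires the samples to grow. We ask which pairings of a loss with a sample center are consistent at fixed sample sizes for all location shifts, whatever the shape of the noise. We answer this for convex losses that are Lipschitz or have regular power growth, and for symmetric, monotone, location-equivariant centers. Unless each class has only one observation, the samples must have a common size $n$, and there are exactly three possibilities: the centroid classifier, quantile classifiers at levels $r/(n+1)$, and a new family that pairs a logistic loss with a ratio of elementary symmetric polynomials. The last two families need at most a first moment, and have exact scale adjustments. Under first-moment and mixing conditions, the adjusted rules are consistent whenever a positive proportion of the marginal distributions differ by a fixed amount, even if all locations agree. For the median of an even sample, the adjustment is simply to measure distance to the whole interval of sample medians. Outside the three families no convex loss, whatever its rate of growth, can be adjusted exactly with such a center.

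KEY WORDS: Centroid classifier; Componentwise median; Elementary symmetric polynomial; Functional equation; Logistic distribution; Quantile classifier; Scale adjustment.

## 1. INTRODUCTION

Many classifiers for high-dimensional data summarize each component of a training sample by a center, and then add up the distances from the new observation to these centers. Hall, Titterington, and Xue (2009), hereafter HTX, showed that the distance and the center cannot be chosen separately. With $L_1$ distance, the mean can give an inconsistent rule, whereas the median gives a consistent one as the dimension and both sample sizes diverge. They also remarked that the median classifier can fail if the sample sizes are fixed, a setting in which the centroid classifier can still succeed.

These two observations suggest a question. If the sample sizes are fixed, which distances have a center that makes the classifier consistent for every noise distribution, and what is that center?

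The answer is a short list. Among the losses $|u|^\alpha$ with $\alpha\ge1$, only $\alpha=1$ and $\alpha=2$ have such a center. Huber's loss has none. The median classifier works precisely when the two sample sizes are equal and odd. There is also a smooth, robust family that joins the centroid classifier to the median classifier. Its loss is $\log\cosh$, but its center is not the corresponding M-estimator. Thus the large-sample principle, that the center should minimize the loss, gives the wrong answer at fixed sample sizes.

We then allow the populations to differ in more than location. The pairs on our list are exactly those for which the effects of unequal dispersion can be removed by a scale adjustment. The adjusted centroid classifier responds only to means. Every other member of the list, once adjusted, responds to all differences between marginal distributions.

Throughout, losses are convex and centers are monotone. Our result for the location model also assumes that the loss is Lipschitz or has regular power growth. We do not know whether this growth condition can be removed, although it is not needed for the result on scale adjustment.

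The closest earlier results are the consistency theorems of HTX and their extension to quantiles by Hennig and Viroli (2016). These, like the later theory of Lai and McLeod (2020) and Farcomeni, Geraci, and Viroli (2022), let the sample sizes diverge. Fixed-sample theory for Euclidean distance was developed by Hall, Marron, and Neeman (2005), and scale adjustments by Chan and Hall (2009); see also Hall and Pham (2010). Roy et al. (2022) constructed rules from averages of interpoint distances that detect general marginal differences at fixed sample sizes. Bleakley and Ramdas (2026) studied classification with one observation per class. To our knowledge, the consistent center-based rules have not been characterized before, nor have exact adjustments been given for the robust ones.

## 2. DEFINITIONS OF CLASSIFIERS

### 2.1 Center-Based Classifiers

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be samples of $p$-vectors from populations $\Pi_X$ and $\Pi_Y$. Write $\mathcal X_k$ and $\mathcal Y_k$ for the lists of their $k$th components. A new vector $Z$ comes from one of the two populations, and all $m+n+1$ vectors are independent.

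A *loss* is a convex function $\rho$ on $\mathbb R$ such that $\rho(u)\to\infty$ as $|u|\to\infty$. We identify losses that differ by a positive factor and an additive constant.

A *center* of size $n$ is a symmetric function $T$ on $\mathbb R^n$, nondecreasing in each argument, such that
$$T(x_1+a,\dots,x_n+a)=T(x)+a,\qquad T(0,\dots,0)=0 .$$
These properties imply that $\min x_i\le T(x)\le\max x_i$ and $|T(x)-T(x')|\le\max|x_i-x_i'|$. Examples include means, trimmed means, quantiles, the Hodges–Lehmann estimator, and fixed-scale M-estimators with convex criteria.

Given a loss, and centers $T_X$ and $T_Y$ of sizes $m$ and $n$, we assign $Z$ to $\Pi_X$ if
$$\sum_{k=1}^p\big[\rho\{Z_k-T_Y(\mathcal Y_k)\}-\rho\{Z_k-T_X(\mathcal X_k)\}\big]>0, \tag{2.1}$$
and to $\Pi_Y$ otherwise. The centroid, hybrid, and median classifiers of HTX all have this form.

### 2.2 Three Families

Fix $r\in\{1,\dots,n\}$ and put $\theta=r/(n+1)$. Let $x_{[r]}$ be the $r$th *largest* entry of $x$. Let $e_r$ be the elementary symmetric polynomial of degree $r$, with $e_0=1$, and with $e_r=0$ if $r$ is negative or exceeds the number of arguments.

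The *centroid pair* and the *quantile pairs* of size $n$ are
$$\rho(u)=u^2,\qquad T(x)=\bar x, \tag{2.2}$$
$$\rho(u)=u_+-\theta u,\qquad T(x)=x_{[r]} . \tag{2.3}$$
For $0<\lambda<\infty$, and with $v_i=e^{\lambda x_i}$, the *logistic pairs* are
$$\rho(u)=\frac1\lambda\log(1-\theta+\theta e^{\lambda u})-\theta u,\qquad
T(x)=\frac1\lambda\log\frac{\theta\,e_r(v)}{(1-\theta)\,e_{r-1}(v)} . \tag{2.4}$$

The ratios $e_r/e_{r-1}$ were studied by Marcus and Lopes (1957), and can be computed recursively in $O(nr)$ operations. When $n=2r-1$, the loss in (2.4) is $\lambda^{-1}\log\cosh(\lambda u/2)$. The pair (2.4) tends to (2.3) as $\lambda\to\infty$, and, after rescaling the loss, to (2.2) as $\lambda\to0$. Its center satisfies
$$|T(x)-x_{[r]}|\le\lambda^{-1}\log n, \tag{2.5}$$
and so has the same breakdown point as the order statistic.

### 2.3 Balanced Pairs

The three families share an algebraic property. Put $N=n+1$. For $x\in\mathbb R^N$, let $x_{-i}$ denote $x$ without its $i$th entry, and define the leave-one-out residuals $u_i=x_i-T(x_{-i})$. Let $\psi$ be the right derivative of $\rho$. We call $(\rho,T)$ *balanced* if
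$$\sum_{i=1}^N\psi(u_i-)\le0\le\sum_{i=1}^N\psi(u_i)\qquad\text{for all }x\in\mathbb R^N. \tag{2.6}$$
Equivalently, $\delta=0$ always minimizes $\sum_i\rho(u_i-\delta)$.

For (2.2), the residuals sum to zero. For (2.3), exactly $r$ residuals are positive when there are no ties; this is the rank argument behind distribution-free prediction limits. For (2.4), the numbers $\psi(u_i)+\theta$ are the inclusion probabilities of a conditional Poisson sample of size $r$ (Hájek 1964; Chen, Dempster, and Liu 1994), and so sum to $r$. Our main task is to show that (2.6) has no other solutions in the class considered.

### 2.4 Scale-Adjusted Classifiers

Now let $N$ be any integer with $3\le N\le\min(m,n)$, and take a quantile or logistic pair of size $N-1$, so that $\theta=r/N$. For $x\in\mathbb R^N$ define, in the two cases respectively,
$$S(x)=\sum_{j=1}^r x_{[j]}-\theta\sum_{i=1}^N x_i,\qquad
S(x)=\frac1\lambda\log\frac{e_r(v)}{\binom Nr}-\theta\sum_{i=1}^N x_i .$$
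Both functions are Lipschitz and location invariant. The adjusted distance from $z$ to $x$ is
$$d(z,x)=\frac1N\sum_{i=1}^N\big[\rho\{z-T(x_{-i})\}-\rho(u_i)\big]+\frac1N S(x). \tag{2.7}$$
Let $\bar d(z,\mathcal X_k)$ be the average of $d(z,x)$ over the subsamples $x$ of size $N$ from $\mathcal X_k$, and define $\bar d(z,\mathcal Y_k)$ likewise. The adjusted classifier assigns $Z$ to $\Pi_X$ if and only if
$$\sum_{k=1}^p\{\bar d(Z_k,\mathcal Y_k)-\bar d(Z_k,\mathcal X_k)\}>0. \tag{2.8}$$

For quantile pairs, (2.7) reduces to
$$d(z,x)=(1-\theta)(z-x_{[r]})_++\theta\,(x_{[r+1]}-z)_+ . \tag{2.9}$$
In particular, if $m=n=N=2r$, then (2.8) is the median classifier with one change: distance is measured to the interval between the two middle observations, rather than to its midpoint. Formula (2.9) also makes sense for $N=2$, where it gives the $L_1$ average-distance rule of Roy et al. (2022).

## 3. NUMERICAL EXAMPLES

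The following calculations are exact. Components are independent and identically distributed, so a nonzero mean of the summands in (2.1) or (2.8) determines the limiting decision.

### 3.1 Even Sample Sizes

Let $m=n=2j$, let the noise be standard exponential, and let $T$ be the usual sample median. Independence of exponential spacings shows that a further observation $U$ satisfies
$$P(U>T)=Ee^{-T}=\frac{j+1}{2j+1}\cdot\frac{2j}{2j+1}=\frac12-\frac1{2(n+1)^2}.$$
Thus $E|U-T-\delta|$ has derivative $(n+1)^{-2}$ at $\delta=0$. If $\Pi_Y$ is a sufficiently small negative shift of $\Pi_X$, then data from $\Pi_X$ are misclassified with probability tending to 1.

### 3.2 Choice of Center

Let $n=3$ and $\rho(u)=\log\cosh(u/2)$. The center in (2.4) is
$$T(x)=\log\frac{e^{x_1+x_2}+e^{x_1+x_3}+e^{x_2+x_3}}{e^{x_1}+e^{x_2}+e^{x_3}} .$$
At $x=(0,0,y)$ it tends to $\log2$ as $y\to\infty$, whereas the M-estimator for the same loss tends to $\log3$. By Theorems 1 and 2 below, only the first of these centers is consistent for all noise shapes.

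### 3.3 Equal Medians and Unequal Scales

Let $m=n=4$, with components uniform on $[-1,1]$ in $\Pi_X$ and on $[-2,2]$ in $\Pi_Y$. If $Z$ is from $\Pi_Y$, then $E|Z_k-a|=1+a^2/4$ for $|a|\le2$. The moments of uniform order statistics give the following expected distances.

| Distance from $Z_k$ to | Sample from $\Pi_X$ | Sample from $\Pi_Y$ | Limiting decision |
|---|---|---|---|
| sample median | $31/30$ | $34/30$ | incorrect |
| interval of sample medians | $17/20$ | $16/20$ | correct |

## 4. THEORETICAL PROPERTIES

### 4.1 Introduction

In this section $m$ and $n$ are fixed. A classifier is *consistent* if both of its misclassification probabilities tend to zero as $p\to\infty$. Section 4.2 treats populations that differ by a shift, and Section 4.3 treats general populations.

We use two conditions on a sequence of random variables $U_1,U_2,\dots$:
$$\text{the variables }|U_k|^\gamma,\ k\ge1,\text{ are uniformly integrable}, \tag{4.1}$$
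$$\alpha(j)\equiv\sup_{|k-l|\ge j}\ \sup_{A,B}\,|P(U_k\in A,U_l\in B)-P(U_k\in A)P(U_l\in B)|\to0 \tag{4.2}$$
as $j\to\infty$, where $A$ and $B$ range over Borel sets. With $\gamma=1$, these are the moment and mixing conditions in Theorem 1 of HTX.

### 4.2 Properties Under the Location Model

Suppose that $X_i$ is distributed as $(\nu_{Xk}+U_k)_{k\le p}$ and $Y_j$ as $(\nu_{Yk}+U_k)_{k\le p}$, and put $\delta_k=\nu_{Yk}-\nu_{Xk}$. Call the model *simple* if all $\delta_k$ equal one nonzero constant, and the $U_k$ are independent with a common density that is continuous and positive on a compact interval and zero elsewhere. After centering, simple models satisfy all the distributional assumptions in Theorem 1 of HTX.

We assume that the loss satisfies one of the following:
$$\rho\text{ is Lipschitz}; \tag{4.3}$$
$$\begin{gathered}\rho\text{ is }C^2\text{ outside a bounded interval and, for some }\beta>1,\\ \rho''(u)/|u|^{\beta-2}\text{ has finite positive limits as }u\to\infty\text{ and }u\to-\infty.\end{gathered} \tag{4.4}$$
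Condition (4.3) covers every convex loss with bounded influence, and requires no smoothness. Condition (4.4) covers $|u|^\beta$ and asymmetric versions such as the expectile loss.

**Theorem 1.** Assume that $\max(m,n)\ge2$ and that (4.3) or (4.4) holds. If the classifier (2.1) is consistent in every simple model, then $m=n$, $T_X=T_Y=T$, and $(\rho,T)$ is one of the pairs (2.2)–(2.4).

The converse holds far beyond simple models. Assume that
$$\sup_k|\delta_k|<\infty,\quad\text{and, for some }\epsilon>0,\quad\liminf_{p\to\infty}p^{-1}\#\{k\le p:|\delta_k|>\epsilon\}>0. \tag{4.5}$$

**Theorem 2.** Let $m=n$ and $T_X=T_Y=T$, where $(\rho,T)$ is one of the pairs (2.2)–(2.4). Assume (4.1), (4.2), and (4.5), with $\gamma=2$ for (2.2) and $\gamma=1/\min(r,n+1-r)$ for (2.3) and (2.4). Then the classifier (2.1) is consistent.

For the median classifier with equal, odd sample sizes, this gives the conclusion of Theorem 1 of HTX without diverging samples and without uniqueness of population medians. The moment condition is also weaker. For example, three observations per class suffice for Cauchy noise, with either the median or the center in Section 3.2.

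### 4.3 Properties for General Populations

Now let $X_i$ and $Y_j$ be distributed as the first $p$ terms of two arbitrary sequences, with marginal distributions $F_k$ and $G_k$. Writing $\mathcal L$ for Lévy distance, we replace (4.5) by
$$\text{for some }\epsilon>0,\quad\liminf_{p\to\infty}p^{-1}\#\{k\le p:\mathcal L(F_k,G_k)>\epsilon\}>0. \tag{4.6}$$
This allows $F_k$ and $G_k$ to have the same median, mean, and variance for every $k$.

**Theorem 3.** Assume that both sequences satisfy (4.1) with $\gamma=1$ and (4.2), and that (4.6) holds. Then, for $3\le N\le\min(m,n)$ and any quantile or logistic pair of size $N-1$, the classifier (2.8) is consistent.

One might hope to repair other pairs by a suitable adjustment, at least if the adjustment were known exactly. For a pair of size $n$, put
$$R(F,G)=E\rho\{V-T(W_1,\dots,W_n)\},$$
where $V\sim F$ and $W_i\sim G$ are independent. An *exact scale adjustment* is a real-valued, location-invariant functional $c$ such that
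$$R(F,G)-c(G)\ge R(F,F)-c(F)\quad\text{for all finitely supported }F,G. \tag{4.7}$$
This is a minimal requirement. If (4.7) fails for some $F$ and $G$, then, with independent components having these distributions, the rule that subtracts $c$ from each distance misclassifies one population with probability tending to 1.

**Theorem 4.** Let $\rho$ be any loss and $T$ any center of size $n\ge2$, as defined in Section 2.1. An exact scale adjustment exists if and only if $(\rho,T)$ is one of the pairs (2.2)–(2.4).

## APPENDIX: TECHNICAL ARGUMENTS

Except in Section A.5, $N=n+1$ for a center of size $n$. We write $a^{(j)}$ for $j$ copies of $a$, and put $t(y)=T(y,0^{(n-1)})$.

### A.1 Preliminary Lemmas

**Lemma 1.** Suppose that $\delta=0$ minimizes $E\rho\{V_0-T(V_1,\dots,V_n)-\delta\}$ whenever the $V_i$ are independent, identically distributed, and bounded. Then $(\rho,T)$ is balanced.

*Proof.* We use the polarization argument of Halmos (1946). Put $\Psi(x)=\sum_i\psi(u_i)$, a symmetric, locally bounded function. If the common distribution $F$ has a density, then $V_0-T$ has no atoms. Differentiating at $\delta=0$ and using exchangeability gives $\int\Psi\,dF^N=0$.

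Take $F$ to be a mixture, with weights $a_1,\dots,a_N$, of the uniform distributions on intervals $I_1,\dots,I_N$. The integral is a homogeneous polynomial in the weights, and so vanishes identically. Its coefficient of $a_1\cdots a_N$ is $N!$ times the average of $\Psi$ over $I_1\times\dots\times I_N$. Hence $\Psi=0$ almost everywhere, and in particular on a dense set. The $u_i$ are continuous in $x$, $\psi$ is upper semicontinuous, and $\psi(\cdot-)$ is lower semicontinuous. This gives (2.6) everywhere. ∎

**Lemma 2.** In each of (2.2)–(2.4), $T$ is a center and $(\rho,T)$ is balanced. Moreover, (2.5) holds.

*Proof.* Pairs (2.2) and (2.3) were treated in Section 2.3; ties are covered by the semicontinuity argument just given.

In (2.4), symmetry, equivariance, and $T(0)=0$ are immediate. Let $A,B,C$ be the values of $e_{r-2},e_{r-1},e_r$ at $n-1$ positive numbers. Newton's inequalities give
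$$B^2>AC. \tag{A.1}$$
As a function of one further argument $\xi$, the ratio $e_r/e_{r-1}$ equals $(B\xi+C)/(A\xi+B)$, which is therefore increasing.

For $x\in\mathbb R^N$, the identity $e_r(v)=e_r(v_{-i})+v_ie_{r-1}(v_{-i})$ gives
$$\psi(u_i)+\theta=\frac{\theta e^{\lambda u_i}}{1-\theta+\theta e^{\lambda u_i}}=\frac{v_ie_{r-1}(v_{-i})}{e_r(v)} .$$
The right side sums over $i$ to $r=N\theta$, which proves (2.6).

Finally, let $v$ have $n$ entries. Every set of $r-1$ indices omits one of the $r$ largest entries, so $re_r\ge v_{[r]}e_{r-1}$. Every set of $r$ indices includes one of the $n+1-r$ smallest entries, so $e_r\le(n+1-r)v_{[r]}e_{r-1}$. Thus $v_{[r]}/(n+1-r)\le e^{\lambda T}\le rv_{[r]}$, which implies (2.5). ∎

**Lemma 3.** Suppose that both populations satisfy (4.2). Let $W_k$ be a function of $(Z_k,\mathcal X_k,\mathcal Y_k)$, and let the $W_k$ be uniformly integrable. Then $p^{-1}\sum_{k\le p}(W_k-EW_k)\to0$ in probability.

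*Proof.* By truncation we may assume $|W_k|\le M$. For each of the $m+n+1$ vectors in turn, replace its components $k$ and $l$ by independent variables with the same marginals. Condition on the other vectors and apply the covariance inequality $|\mathrm{cov}(f,g)|\le4\alpha\|f\|_\infty\|g\|_\infty$ for variables with mixing coefficient $\alpha$. Each replacement changes $E(W_kW_l)$ by at most $4M^2\alpha(|k-l|)$, where $\alpha$ is the larger of the two populations' coefficients. Hence $|\mathrm{cov}(W_k,W_l)|\le4(m+n+1)M^2\alpha(|k-l|)$, and Chebyshev's inequality applies. ∎

### A.2 Determination of the Balanced Pairs

**Proposition.** If $n\ge2$ and (4.3) or (4.4) holds, then every balanced pair is one of (2.2)–(2.4).

*Proof under (4.3).* After rescaling, $\psi=H-\theta$, where $H$ is a distribution function and $0<\theta<1$.

For an integer $M\ge2$ and real $s$, say that $(M,s)$ is *solvable* if some symmetric, nondecreasing, location-equivariant function $T$ on $\mathbb R^{M-1}$ satisfies
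$$\sum_{i=1}^MH[\{x_i-T(x_{-i})\}-]\le s\le\sum_{i=1}^MH\{x_i-T(x_{-i})\}\quad\text{for all }x\in\mathbb R^M. \tag{A.2}$$
Here we do not require $T(0)=0$. By hypothesis, $(N,N\theta)$ is solvable.

*Step 1: Reduction to three variables.* Suppose that $T$ solves $(M,s)$. Let $T^\pm(w)$ be the monotone limits of $T(w,y)$ as $y\to\pm\infty$. Since $T$ is Lipschitz, each limit is either identically infinite or finite everywhere. In the latter case $M\ge3$, and the limit is symmetric, nondecreasing, and equivariant.

Let $x_M\to\infty$ in (A.2). The last summand on each side tends to 1. By semicontinuity, (A.2) holds with $(M,s,T)$ replaced by $(M-1,s-1,T^+)$, where $H(-\infty)=0$. Therefore $s\ge1$. If $s>1$, then $T^+$ is finite and $(M-1,s-1)$ is solvable.

Letting $x_M\to-\infty$ shows in the same way that $s\le M-1$. If $s<M-1$, then $T^-$ is finite and solves $(M-1,s)$.

If $N\theta$ were not an integer, repeating the first reduction would produce a solvable pair with $s<1$. Hence $N\theta=r\in\{1,\dots,n\}$. At least one reduction applies whenever $M\ge4$, so $(3,1)$ or $(3,2)$ is solvable. Reflecting $x$, $T$, and the distribution $H$ interchanges these two cases.

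We show next that $H$ is degenerate or logistic. Both classes are closed under reflection and translation, so we may assume that some $T$ solves $(3,1)$.

*Step 2: The three-variable equation.* Translating $T$ and $H$ together, we may assume $T^-(x)=x$. Since $T^-$ solves $(2,1)$, we have $H(u)+H(-u)=1$ at continuity points; that is, $H$ is symmetric about zero. Thus (A.2) can be written as
$$\begin{aligned}H[\{y-T(x,z)\}-]+H[\{z-T(x,y)\}-]&\le H\{T(y,z)-x\},\\ H[\{T(y,z)-x\}-]&\le H\{y-T(x,z)\}+H\{z-T(x,y)\}.\end{aligned} \tag{A.3}$$
Monotonicity and the normalization of $T^-$ also give
$$T(y,z)\ge\max(y,z),\qquad T(x,z)-x=T(0,z-x)\to0\quad\text{as }x\to\infty. \tag{A.4}$$

Put $\kappa=T(0,0)\ge0$. If $\kappa=0$, then $T=\max$. Taking $x=0$ and $y=z=u<0$ in (A.3) gives $2H(u-)\le H(u)$. Hence $H$ vanishes on the negative axis and, being symmetric, is degenerate.

Now suppose $\kappa>0$. Taking $y=z=0$ in (A.3), and using (A.4) and right continuity, we obtain
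$$H(u+\kappa)\le2H(u)\quad\text{for all }u.$$
Therefore $H$ is everywhere positive, and the nondecreasing functions $h_x(u)=H(u-x)/H(-x)$ are locally bounded, uniformly in $x$. By Helly's theorem, along some sequence $x\to\infty$ they converge to a finite nondecreasing function $h$ at its continuity points. Also, $h\ge1$ on $(0,\infty)$.

By monotonicity, this convergence is unaffected by taking left limits or by perturbing the argument by $o(1)$. Replace $(y,z)$ by $(y+a,z+a)$ in (A.3), divide by $H(-x)$, and use (A.4). For each fixed $y$ and $z$ we find that
$$h\{T(y,z)+a\}=h(y+a)+h(z+a) \tag{A.5}$$
for all but countably many $a$.

Put $\lambda=(\log2)/\kappa$. The case $y=z=0$ shows that $e^{-\lambda a}h(a)$ has period $\kappa$ almost everywhere. Consequently
$$\int_0^\kappa e^{-\lambda a}h(b+a)\,da=Ie^{\lambda b}\quad\text{for every }b,$$
with $0<I<\infty$. Integrating (A.5) against $e^{-\lambda a}$ over $[0,\kappa]$ now gives
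$$e^{\lambda T(y,z)}=e^{\lambda y}+e^{\lambda z}.$$
This step is related to Nagumo's (1930) characterization of exponential means.

Define $g(q)=H[\lambda^{-1}\log\{q/(1-q)\}]$ for $0<q<1$. In (A.3), take $(e^{\lambda x},e^{\lambda y},e^{\lambda z})=(1-q_1-q_2,\,q_1,\,q_2)$. We obtain $g(q_1)+g(q_2)=g(q_1+q_2)$ when all three arguments are continuity points. By right continuity this holds whenever $q_1,q_2>0$ and $q_1+q_2<1$. Since $g$ is monotone and $g(1-)=1$, it follows that $g(q)=q$. Thus $H$ is logistic.

*Step 3: Identification of the center.* Return to the original $H$ and $T$. Condition (2.6) at $x=0$ gives $H(0-)\le\theta\le H(0)$, which fixes the location of $H$. Hence $\rho$ is the loss in (2.3) or (2.4).

In the logistic case, $\psi$ is continuous and strictly increasing. For $w\in\mathbb R^j$ with $1\le j\le n$, condition (2.6) at $(w,0^{(N-j)})$ reads
$$\sum_{i=1}^j\psi\{w_i-T(w_{-i},0^{(N-j)})\}+(N-j)\,\psi\{-T(w,0^{(n-j)})\}=0 .$$
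This determines $T(w,0^{(n-j)})$ by induction on $j$. So there is at most one balanced center, and Lemma 2 identifies it.

In the degenerate case, (2.6) says that $\#\{i:u_i>0\}\le r\le\#\{i:u_i\ge0\}$. Let $y>0$. The second inequality at $(y^{(r-1)},0^{(N-r+1)})$, and the first at $(y^{(r+1)},0^{(N-r-1)})$, force
$$T(y^{(r-1)},0^{(n-r+1)})=0,\qquad T(y^{(r)},0^{(n-r)})=y.$$
Any $x\in\mathbb R^n$, arranged in decreasing order, lies between $(x_{[r]}^{(r)},x_{[n]}^{(n-r)})$ and $(x_{[1]}^{(r-1)},x_{[r]}^{(n-r+1)})$. By equivariance, $T$ equals $x_{[r]}$ at both of these points. Hence $T(x)=x_{[r]}$.

*Proof under (4.4).* For $y>0$ put $a_j=T(0^{(j)},y^{(n-j)})$, so that $y=a_0\ge\dots\ge a_n=0$. For $1\le j\le n$, the residuals at $(0^{(j)},y^{(N-j)})$ are $j$ copies of $-a_{j-1}$ and $N-j$ copies of $y-a_j$.

The numbers $a_{j-1}$ and $y-a_j$ lie in $[0,y]$, and at least one of them is $y/2$ or more. Since $|\psi(u)|\asymp|u|^{\beta-1}$ for large $|u|$, (2.6) forces both to be of exact order $y$. Along a subsequence $y\to\infty$ we may therefore assume that
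$$\psi'(-a_{j-1})/\psi'(y-a_j)\to b_j\in(0,\infty),\qquad1\le j\le n.$$

For $w\in\mathbb R^j$, let $D_j(w)=T(w,y^{(n-j)})-a_j$. Then $|D_j(w)|\le\max|w_i|$, $D_0=0$, and $D_n=T$. For large $y$, (2.6) is an equality at both $(w,y^{(N-j)})$ and $(0^{(j)},y^{(N-j)})$. Subtracting these equalities, and using the mean value theorem and (4.4), we get
$$(N-j)D_j(w)=b_j\sum_{i=1}^j\{w_i-D_{j-1}(w_{-i})\}+o(1).$$
By induction, each $D_j$ converges pointwise to a linear function. Hence $T$ is linear, and so is the mean.

The residual vectors now fill the hyperplane $\sum u_i=0$. Fix $u_4,\dots,u_N$ at continuity points of $\psi$. Then, for some $\sigma$, the function $\psi(a)+\psi(b)+\psi(\sigma-a-b)$ is constant almost everywhere. Its mixed distributional derivative shows that $\psi''=0$. Finally, (2.6) at $x=0$ gives $\psi(0)=0$, so the pair is (2.2). ∎

### A.3 Proof of Theorem 1

For independent $V_i\sim F$, put $Q_X(\delta)=E\rho\{V_0-T_X(V_1,\dots,V_m)-\delta\}$, and define $Q_Y$ likewise. By the law of large numbers, consistency in a simple model requires
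$$Q_Y(\delta)\ge Q_X(0),\qquad Q_X(-\delta)\ge Q_Y(0).$$
By weak approximation on a compact interval, these inequalities hold for every compactly supported $F$. Letting $\delta\to0$ gives $Q_X(0)=Q_Y(0)$. Both functions are therefore minimized at zero, and both pairs are balanced by Lemma 1.

The Proposition identifies $\rho$ and each center of size at least 2. The only center of size 1 is the identity. Since the loss and the size determine the center, it remains to prove that $m=n$.

Let $F$ put mass $q$ at $y$ and mass $1-q$ at 0. Suppose first that $\rho$ is quadratic or logistic. The coefficient of $q$ in the polynomial $Q_Y(0)$ is $\rho(y)+n\rho\{-t(y)\}$, where $t$ is formed from $T_Y$. Balance gives $\psi(y)+n\psi\{-t(y)\}=0$, so $t(y)\sim y/n$ as $y\to0$. The coefficient is thus asymptotic to $\frac12\rho''(0)(1+n^{-1})y^2$. The same calculation for $Q_X(0)$ shows that $m=n$.

For a quantile loss, take $y=1$ and put $B(q)=P(T_Y=1)$. This is a binomial tail probability, and a polynomial of exact degree $n$. Hence
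$$Q_Y(0)=(1-\theta)q+(\theta-q)B(q)$$
has degree $n+1$. Similarly $Q_X(0)$ has degree $m+1$, and again $m=n$. ∎

### A.4 Proof of Theorem 2

Let $Z$ come from $\Pi_X$; the other case is symmetric. The $k$th summand in (2.1) is
$$W_k=\rho(V_k-T_k'-\delta_k)-\rho(V_k-T_k).$$
Here $V_k$ is a copy of $U_k$, while $T_k$ and $T_k'$ are centers of $n$ copies of $U_k$, and all three are independent.

For (2.2), uniform integrability of the $W_k$ follows directly from (4.1) and (4.5). For the other pairs, $|W_k|\le|\delta_k|+|T_k|+|T_k'|$. Put $\ell=\min(r,n+1-r)$. At least $\ell$ entries of any $x\in\mathbb R^n$ have absolute value $|x_{[r]}|$ or more, so
$$|x_{[r]}|\le\sum_{\#J=\ell}\ \prod_{i\in J}|x_i|^{1/\ell}.$$
Products of $\ell$ independent factors from a uniformly integrable family are uniformly integrable. With (2.5), this shows that the $W_k$ are uniformly integrable in these cases too.

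The variable $\rho(V_k-T_k')-\rho(V_k-T_k)$ is integrable and has mean zero. By exchangeability,
$$EW_k=N^{-1}E\sum_{i=1}^N\{\rho(u_i-\delta_k)-\rho(u_i)\},$$
where the residuals are formed from $N$ independent copies of $U_k$. The sum is always nonnegative, by Lemma 2.

Each of our losses vanishes at zero and is positive elsewhere. With $\epsilon$ as in (4.5), we can therefore choose $\eta\in(0,\epsilon)$ such that
$$b=\min\{\rho(\epsilon-\eta),\rho(\eta-\epsilon)\}-\max\{\rho(\eta),\rho(-\eta)\}>0.$$
By tightness, there is a $\pi>0$ such that each $U_k$ has probability at least $\pi$ of lying in some interval $I_k$ of length $\eta$. When all $N$ copies lie in $I_k$, every $|u_i|\le\eta$. Thus $EW_k\ge b\pi^N$ whenever $|\delta_k|>\epsilon$.

By (4.5), $\liminf p^{-1}\sum_{k\le p}EW_k>0$. Lemma 3 completes the proof. ∎

### A.5 Proof of Theorem 3

In both families, $\rho\{z-T(w)\}-S(z,w)$ does not depend on $z$. For quantile pairs, this is because adjoining $z$ to $w$ raises the sum of the $r$ largest entries by $(z-w_{[r]})_+$. For logistic pairs, it follows from $e_r(\xi,v)=e_r(v)+\xi e_{r-1}(v)$. Therefore
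$$d(z,x)=\frac1N\sum_{i=1}^NS(z,x_{-i})-\frac{N-1}N\,S(x). \tag{A.6}$$

To check (2.9), note that $T(x_{-i})$ equals $x_{[r+1]}$ for the $r$ largest entries and $x_{[r]}$ for the others. So $d(\cdot,x)$ has successive slopes $-\theta$, $0$, and $1-\theta$. Translating so that $x_{[r+1]}=0$, we have $S(x)=\sum_i\rho(x_i)$ and $S(0,x_{-i})=S(x)-\rho(x_i)$. Hence $d(0,x)=0$, as required.

For distributions $F$ and $G$ with finite means, define
$$\Delta(F,G)=\iint d(z,x)\,dF(z)\,\{dG^N(x)-dF^N(x)\}.$$
We claim that $\Delta(F,G)>0$ if $F\ne G$. The argument uses the correspondence between concave functionals and proper scoring rules (see Gneiting and Raftery 2007). In the terminology of Ferro (2014), it shows that $d$ is a fair score.

Put $\mu=F-G$, $F_s=G+s\mu$, and $\Phi(s)=\int S\,dF_s^N$, a polynomial in $s$. By (A.6),
$$N\Delta(F,G)=\Phi(0)+\Phi'(0)-\Phi(1).$$
It suffices to show that $\Phi$ is strictly concave on $[0,1]$.

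*Quantile pairs.* With $J_y=\#\{i:x_i>y\}$, we have $S(x)=\int\{\min(r,J_y)-\theta J_y\}\,dy$. Hence $\Phi(s)=\int\phi\{1-F_s(y)\}\,dy$, where $\phi(q)=E\min(r,J)-rq$ and $J$ is binomial $(N,q)$. For $0<q<1$,
$$\phi''(q)=-N(N-1)\binom{N-2}{r-1}q^{r-1}(1-q)^{N-r-1}<0.$$
Since $F$ and $G$ differ on a set of positive Lebesgue measure, $\Phi$ is strictly concave.

*Logistic pairs.* We have
$$\Phi''(s)=N(N-1)\int\Big\{\iint S(x,y,w)\,d\mu(x)\,d\mu(y)\Big\}dF_s^{N-2}(w).$$
Fix $w$, and let $A,B,C$ be the values of $e_{r-2},e_{r-1},e_r$ at the numbers $e^{\lambda w_i}$. Put $\xi=e^{\lambda x}$ and $\zeta=e^{\lambda y}$. The polynomial $e_r$ appearing in $S(x,y,w)$ factorizes as
$$A\xi\zeta+B(\xi+\zeta)+C=f(\xi)f(\zeta)\{1-a(\xi)a(\zeta)\},$$
where
$$f(\xi)=\frac{A\xi+B}{A^{1/2}},\quad a(\xi)=\frac{(B^2-AC)^{1/2}}{A\xi+B}\qquad\text{if }r\ge2,$$
$$f(\xi)=\frac{\xi+C}{C^{1/2}},\quad a(\xi)=\frac{\xi}{\xi+C}\qquad\text{if }r=1.$$
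By (A.1), $a$ is strictly monotone with values in $(0,1)$. The logarithm of each factor grows at most linearly in $|x|+|y|$, and so is integrable. Terms depending on only one of $x$ and $y$ integrate to zero, because $\mu$ has total mass zero. Expanding the remaining logarithm gives
$$\iint S(x,y,w)\,d\mu(x)\,d\mu(y)=-\frac1\lambda\sum_{j\ge1}\frac1j\Big\{\int a(e^{\lambda x})^j\,d\mu(x)\Big\}^2 .$$
Distributions on $[0,1]$ are determined by their moments, so the right side is negative when $F\ne G$. This proves the claim.

By (4.1), the weak closure of $\{F_k,G_k:k\ge1\}$ is compact and uniformly integrable. Since $d$ is Lipschitz, $\Delta$ is continuous on pairs from this set. It is therefore bounded away from zero on pairs at Lévy distance $\epsilon$ or more.

The summands in (2.8) are uniformly integrable. Their means are $\Delta(F_k,G_k)$ if $Z$ is from $\Pi_X$, and $-\Delta(G_k,F_k)$ if $Z$ is from $\Pi_Y$. The theorem follows from (4.6) and Lemma 3. ∎

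### A.6 Proof of Theorem 4

For (2.2), take $c(G)=\mathrm{var}(G)/n$, as in Chan and Hall (2009). For (2.3) and (2.4), take $c(G)=R(G,G)-N^{-1}\int S\,dG^N$. By (2.7), the difference between the two sides of (4.7) is then $\Delta(F,G)\ge0$.

Conversely, assume (4.7). Taking $G$ to be a translate of $F$, and using weak approximation and Lemma 1, we see that the pair is balanced. If $\psi$ is bounded, the Proposition applies. Suppose that $\psi$ is unbounded. It is enough to show that $\psi$ is affine, since the Proposition then applies under (4.4).

Condition (2.6) at $(y,0^{(n)})$ shows that $\psi(\pm\infty)=\pm\infty$ and $t(\pm\infty)=\pm\infty$. The function $t$ is nondecreasing and 1-Lipschitz, with $t(0)=0$. For $y>0$,
$$t(y)=y+T(0,(-y)^{(n-1)})\le y+t(-y). \tag{A.7}$$

*Step 1: A symmetry equation.* Let $G_{a,b}$ put masses $a$, $b$, and $1-a-b$ at distinct points $x$, $y$, and 0. Define
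$$\Theta(a,b)=R(G_{a,b},G_{a,b})-c(G_{a,b}),\qquad P_z(a,b)=E\{\rho(z-T)-\rho(-T)\},$$
where $T$ is computed from a sample from $G_{a,b}$. Each $P_z$ is a polynomial, and (4.7) gives
$$\Theta(a',b')-\Theta(a,b)\le(a'-a)P_x(a,b)+(b'-b)P_y(a,b).$$
Interchanging the two points shows that $\Theta$ has gradient $(P_x,P_y)$ inside the simplex. Hence $\partial P_x/\partial b=\partial P_y/\partial a$ identically. At $a=b=0$ this gives, for all $x$ and $y$,
$$\rho\{x-t(y)\}-\rho\{y-t(x)\}=\omega(x)-\omega(y),\qquad\omega(x)=\rho(x)-\rho\{-t(x)\}. \tag{A.8}$$
Equations of this form also express compatibility of conditional densities; see Arnold, Castillo, and Sarabia (2001).

*Step 2: Smoothness.* Let $f$ and $g$ be Lipschitz with compact support. Multiplying (A.8) by $f'(x)g'(y)$ and integrating by parts, we get
$$\iint f\{u+t(y)\}\,g(y)\,t'(y)\,d\psi(u)\,dy=\iint g\{u+t(x)\}\,f(x)\,t'(x)\,d\psi(u)\,dx .$$
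Take $f=\chi\circ t$, with $\chi\ge0$ smooth and compactly supported, and change variable from $x$ to $t(x)$ on the right. Since $g$ is arbitrary,
$$t'(y)\int\chi[t\{u+t(y)\}]\,d\psi(u)=\int\chi(y-u)\,d\psi(u)\quad\text{for almost all }y.$$
If $\chi$ is positive on a long enough interval, then both integrals are positive for $y$ in any given compact set. The right side is smooth, and the integral on the left is $C^j$ whenever $t$ is. By induction from $j=0$, $t$ is smooth and $t'>0$. By (A.7), $t'(0)\le\frac12$.

Now put $x=u+t(y)$ in (A.8), to obtain
$$\rho(u)=\rho[y-t\{u+t(y)\}]+\omega\{u+t(y)\}-\omega(y).$$
Integrate against a smooth density in $y$, compactly supported in an interval where $t'<1$. On that interval, both $y-t\{u+t(y)\}$ and $u+t(y)$ have positive derivatives in $y$. Taking them as the variables of integration moves the dependence on $u$ into smooth kernels. Hence $\rho$ is smooth.

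*Step 3: Solution.* The mixed derivative of (A.8) gives
$$\psi'\{x-t(y)\}\,t'(y)=\psi'\{y-t(x)\}\,t'(x). \tag{A.9}$$
Since $0<t'\le1$ and $t'(0)\le\frac12$, we have $|t(x)|<|x|$ for $x\neq0$. The iterates of the map $x\mapsto-t(x)$ therefore converge to zero.

By (A.9) with $y=0$, $\psi'(x)=0$ if and only if $\psi'\{-t(x)\}=0$. So if $\psi'$ vanished anywhere, it would vanish at zero. Then (A.9) with $x=t(y)$ would show that it vanishes near zero, and hence everywhere. This is impossible, so $\psi'>0$.

Put $L=\log\psi'$. Taking logarithms in (A.9), and then the mixed derivative, shows that (A.9) also holds with $L''$ in place of $\psi'$. Thus $K=L''/\psi'$ satisfies $K(x)=K\{-t(x)\}$, and so is constant. Integrating twice gives $\psi'=Q(\psi)$ for a polynomial $Q$ of degree at most 2.

Because $\psi$ maps $\mathbb R$ onto $\mathbb R$, the polynomial $Q$ is everywhere positive and $\int_0^\infty dq/Q(q)=\infty$. The first property excludes degree 1 and the second excludes degree 2. Hence $\psi$ is affine. ∎
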